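# Asymptotically Normal Inference on Directionally Differentiable Functionals of Policy Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of policy improvement (VPI) is not differentiable when optimal policies tie, yet Whitehouse, Brunskill and Syrgkanis recently showed that it has an asymptotically normal estimator. We ask which property of the VPI makes this possible. Their argument uses the fact that the VPI is a maximum. We show that directional differentiability is enough. For every Hadamard directionally differentiable functional of the values of a VC-type class, one construction gives Wald intervals at the plug-in rate from adaptively collected data. It never estimates the derivative. The main step is a dimension-free bound on the bias of a noise-matched jackknife score. We also show that Lipschitz continuity is not enough. The largest improvement that can be guaranteed to each of two groups always admits Wald inference if the planner may draw a lottery over policies. If the planner must choose one threshold rule, no estimator is asymptotically normal at the plug-in rate under every distribution.

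## 1 Introduction

Data from an adaptive experiment are often used afterwards to decide whether a personalized treatment rule is worth building. Whitehouse, Brunskill and Syrgkanis (2026), henceforth WBS, base this decision on the *value of policy improvement* of a class $\Pi$ over a baseline $q$:

$$\theta^*=\sup_{\pi\in\Pi}\theta(\pi),\qquad \theta(\pi)=\mathbb E\sum_a\{\pi(a\mid X)-q(a\mid X)\}Y(a).$$

This estimand has a kink wherever two policies tie for best. Nevertheless, for classes of finite Natarajan dimension, WBS construct an estimator whose studentized error is asymptotically standard normal. They need neither a unique optimum nor a margin condition.

A planner may care about a different summary of the same policy values. The job-search experiment reanalyzed by WBS enrolled both Syrians and Jordanians, and one could ask how large a gain can be delivered to both groups at once. That quantity is neither a convex nor a concave function of the policy values.

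The argument of WBS does not cover such estimands. Their score evaluates a learned policy on fresh data. Geometrically, it takes a tangent plane to the estimand at the current estimate and evaluates that plane at the truth. The resulting bias is the regret, which they prove is of smaller order than the estimation error. In general, tangent planes do not behave this well. For $\phi(x)=x^2\sin(1/x)$, the tangent at $y$ misses $\phi(0)$ by $y\cos(1/y)+O(y^2)$. The standard tool for general non-smooth estimands is the directional delta method, whose limits are typically biased and non-normal.

We therefore ask: *which summaries of policy values admit an asymptotically normal estimator, at the plug-in rate, under every data generating process?* The rate is part of the question. At a slower rate, any estimator can be made normal by adding enough Gaussian noise.

### 1.1 Our Contributions

- **An estimator for every directionally differentiable functional.** Theorem 4.1 gives a standard normal limit under the differentiability hypothesis of the directional delta method. It requires no convexity, no Lipschitz continuity and no rate in the directional expansion, and it allows infinite classes. Where the derivative is linear, the estimator can match the variance of the plug-in estimator on the same observations. Theorem 4.2 adds guarantees that are uniform over distributions.
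- **A dimension-free bias bound.** Theorem 5.1 takes the place of the fast regret rate of WBS. It holds with an absolute constant for every Gaussian limit process.
- **An impossibility result.** Theorem 6.2 shows that the maximin improvement over threshold rules, a 1-Lipschitz estimand, has no asymptotically normal estimator at the plug-in rate. This holds even though normality is only required one distribution at a time. Allowing lotteries over the same rules removes the obstruction.

The main difficulty is that directional differentiability comes with no speed of convergence. A score with bias $o(1)$ on each block of data does not suffice. A central limit theorem over $J$ blocks multiplies that bias by $\sqrt J$, and $J$ must be chosen without knowing the speed. Up to a Gaussian approximation error that we can quantify, our $j$th score has bias $o(1)/\sqrt j$. The accumulated bias then vanishes however slowly the $o(1)$ factor does.

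## 2 Related Work

| Work | Target | Result | Key assumptions |
|---|---|---|---|
| Fang and Santos (2019); Hong and Li (2018) | Directionally differentiable functionals | Estimated quantiles of a non-normal limit | Consistent derivative estimate |
| Luedtke and van der Laan (2016, 2018) | Maxima | Normal estimator | Rate conditions on the learned maximizer |
| Liu, Bunea and Niles-Weed (2025) | Solutions of finite linear programs | Normal estimator | Unique solution; Slater's condition |
| WBS | VPI | Normal estimator | Finite Natarajan dimension; polynomial exploration |
| **This paper** | Directionally differentiable functionals | Normal estimator | VC-type class; non-summable exploration |

**Directionally differentiable functionals.** Shapiro (1991) and Dümbgen (1993) derived the limit of the plug-in estimator. Fang and Santos (2019) showed that, with a Gaussian limit process, the ordinary bootstrap is consistent only if the derivative is linear. They repaired it using an estimate of the derivative, and Hong and Li (2018) supplied a general such estimate. Namkoong (2026) develops empirical likelihood for these functionals.

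Hirano and Porter (2012) ruled out regular estimators at a kink. Theorem 4.1 is pointwise, like the theorem of WBS, so it does not conflict with their result. Their result also does not imply Theorem 6.2, which rules out pointwise normality.

**Normal estimators for non-regular estimands.** Existing constructions use the form of a particular estimand. Online estimation (Luedtke and van der Laan, 2016, 2018; WBS), subagging (Shi, Lu and Song, 2020) and softmax smoothing (Whitehouse, Austern and Syrgkanis, 2025) treat maxima. Liu, Bunea and Niles-Weed (2025) extrapolate between penalized linear programs. We know of no earlier construction for a general directionally differentiable functional, even in finite dimensions.

**Borrowed tools.** Our inverse standard deviation weights are those of Luedtke and van der Laan. Our score modifies the jackknife pseudo-value (Tukey, 1958). Adding noise in order to remove bias appears in Cook and Stefanski (1994). We reduce bandit data to independent data by rejection sampling, as in Dudík et al. (2012). The lower bound combines a calculation in the spirit of Hirano and Porter with a Baire category argument; compare Dembo and Peres (1994).

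## 3 Background and Notation

There are $K$ treatments. At round $t$ we observe $Z_t=(X_t,A_t,Y_t)$, and we write $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$.

**Assumptions for identification.**

**Assumption 1.** The unit $W_t=(X_t,\{Y_t(a)\}_a)$ has law $P$, is independent of $\mathcal F_{t-1}$, and has outcomes in $[0,1]$. Given $W_t$ and $\mathcal F_{t-1}$, the treatment $A_t$ is drawn from $p_t(\cdot\mid X_t)$, where the kernel $p_t$ is known and $\mathcal F_{t-1}$-measurable. Finally, $Y_t=Y_t(A_t)$.

**Assumption 2.** There are known constants $\varepsilon_t\in(0,1]$ with $p_t(a\mid x)\ge\varepsilon_t/K$ and $\nu_n:=\sum_{t\le n}\varepsilon_t\to\infty$.

WBS take $\varepsilon_t\asymp t^{-\alpha}$ with $\alpha<1$. In that case $\nu_n^{-1/2}\asymp n^{(\alpha-1)/2}$, the order of their standard error.

Let $Q$ be the law of $(X,A,Y(A))$ when $A$ is uniform and independent of the unit. For a family $\mathcal G$ of functions of $(x,a,y)$, put $V(g)=\mathbb E_Q\,g$. We regard $V$ as an element of $\mathbb B=\ell^\infty(\mathcal G)$, with the supremum norm. Our estimand is

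$$\theta=\phi(V)\quad\text{for a known map }\phi:\mathbb B\to\mathbb R.$$

For example, $g_\pi(x,a,y)=K\{\pi(a\mid x)-q(a\mid x)\}y$ has $V(g_\pi)=\theta(\pi)$. The VPI corresponds to $\phi(z)=\sup_\pi z(g_\pi)$. Taking $K=1$ and $\varepsilon_t=1$ gives the ordinary i.i.d. problem.

**Assumptions for estimation.**

**Assumption 3.** The family $\mathcal G$ is countable, and its members are measurable and bounded by $B$. There are $\Gamma\ge e$ and $v\ge1$ such that, under every probability measure and for every $\delta\in(0,1]$, it is covered by at most $(\Gamma/\delta)^v$ balls of $L^2$ radius $B\delta$ with centers in $\mathcal G$.

The covering condition holds for $\{g_\pi\}$ when $\Pi$ has finite Natarajan dimension (WBS, Appendix E). Countability is only for measurability. A class such as threshold rules can be replaced by its members with rational parameters.

Under Assumption 3, the empirical process $\mathbb G_m$ of $m$ independent draws from $Q$ converges weakly to a tight centered Gaussian element $G$ of $\mathbb B$ (van der Vaart and Wellner, 1996, Theorem 2.5.2). We call a function on $\mathbb B$ measurable if it is measurable for the $\sigma$-field generated by the coordinates.

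To handle maps that are not Lipschitz, we use the Pasch–Hausdorff envelope

$$\phi^{(L)}(y)=\inf_{z\in\mathbb B}\{\phi(z)+L\|y-z\|\}.$$

**Assumption 4.** We have $|\phi(z)|\le C(1+\|z\|)$ for some $C$, and $\phi^{(L)}$ is measurable for all large $L$.

If $\phi$ is Lipschitz and measurable, this holds and $\phi^{(L)}=\phi$ for large $L$. Measurability is also automatic when $\mathcal G$ is finite. The growth condition can be arranged by truncation whenever a bound on $|\theta|$ is known.

**Definition 3.1.** The map $\phi$ is *directionally differentiable at $P$* if there are a separable closed subspace $\mathbb B_0$ containing $G$ almost surely and a map $\psi:\mathbb B_0\to\mathbb R$ such that

$$\frac{\phi(V+\tau_ih_i)-\phi(V)}{\tau_i}\to\psi(h)\quad\text{whenever }\tau_i\to0^+,\ h_i\in\mathbb B,\ h_i\to h\in\mathbb B_0.$$

This is tangential Hadamard directional differentiability, as in Fang and Santos (2019), for a map defined on all of $\mathbb B$. The derivative $\psi$ is continuous and positively homogeneous, and the plug-in estimator has limit $\psi(G)$.

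## 4 An Estimator for Directionally Differentiable Functionals

We first extract an i.i.d. sample and cut it into blocks. Each block receives a score measuring how $\phi$ changes when that block is merged with its predecessors. The scores are then averaged with inverse standard deviation weights.

**Algorithm 1.** Fix $\kappa>0$ and integers $J_N\to\infty$ with $J_N=N^{o(1)}$, such as $J_N=\lceil\log N\rceil$. All auxiliary draws below are independent. If the sample is too small for the steps to be defined, return $(\hat\theta_n,\hat s_n)=(0,1)$.

1. *Thin.* Keep round $t\le n$ with probability $\varepsilon_t/\{Kp_t(A_t\mid X_t)\}$. Let $N$ be the number of rounds kept.

2. *Split.* Put $J=J_N$, $\ell=1+\lceil\sqrt J\rceil$ and $f=\phi^{(J)}$. Let $m$ be the largest even integer with $m(J+1+\ell)\le N$. Form disjoint blocks of size $m$: main blocks $0,\dots,J$ and $\ell$ pilot blocks. For block $i$, let $M_i\in\mathbb B$ be its empirical mean, and let $R_i$ be half the difference between the empirical means of its two halves. Draw $r_i\sim\mathrm{Unif}[2,3]$.

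3. *Score.* For $1\le j\le J$, put $w=\sqrt j$ and $\hat V_j=(M_0+\dots+M_{j-1})/j$. With $\mathrm{ave}_\pm$ denoting the average over the two signs, define

$$D_j(i)=\mathrm{ave}_\pm\left[(w+1)f\!\left(\frac{w\hat V_j+M_i\pm\sqrt{r_i^2-2}\,R_i}{w+1}\right)-wf\!\left(\frac{w\hat V_j\pm\sqrt{r_i^2-1}\,R_i}{w}\right)\right].$$

4. *Estimate the variance.* Let $\hat v_j$ be $m$ times the sample variance of $D_j(i)$ over the pilot blocks $i$. Put $\hat\sigma_j^2=\max(\hat v_j,\kappa^2)$. Draw $\zeta_j\sim\mathcal N(0,1)$ and set $\tilde D_j=D_j(j)+\zeta_j\sqrt{(\hat\sigma_j^2-\hat v_j)/m}$.

5. *Combine.* Return

$$\hat\theta_n=\frac{\sum_{j=1}^J\hat\sigma_j^{-1}\tilde D_j}{\sum_{j=1}^J\hat\sigma_j^{-1}},\qquad \hat s_n=\frac{\sqrt{J/m}}{\sum_{j=1}^J\hat\sigma_j^{-1}}.$$

Step 4 adds noise only when the estimated variance is below $\kappa^2$. The algorithm uses $4J(\ell+1)$ evaluations of $f$, a number that may grow arbitrarily slowly.

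To understand the score, suppose that $f$ is exactly a cone at the truth, so that $f(V+h)=\theta+\psi(h)$. Write $\Delta=\hat V_j-V$. By homogeneity,

$$D_j(j)-\theta=\mathrm{ave}_\pm\Big[\psi\big(w\Delta+(M_j-V)\pm\sqrt{r_j^2-2}\,R_j\big)-\psi\big(w\Delta\pm\sqrt{r_j^2-1}\,R_j\big)\Big].$$

In the Gaussian limit, $M_j-V$ and $R_j$ are independent with the same law. The two arguments of $\psi$ then have the same conditional distribution. The score is therefore conditionally unbiased, whatever the cone and whatever the past error.

**Theorem 4.1.** *Suppose Assumptions 1–4 hold and $\phi$ is directionally differentiable at $P$. Then*

$$\frac{\hat\theta_n-\theta}{\hat s_n}\Rightarrow\mathcal N(0,1)\qquad\text{and}\qquad\hat s_n=O_{\mathbb P}(\nu_n^{-1/2}).$$

*If moreover $\psi$ is linear and $\sigma^2=\operatorname{Var}\psi(G)$, then $\sqrt{\nu_n}\,\hat s_n\to\max(\sigma,\kappa)$ in probability.*

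So at a differentiable point with $\sigma\ge\kappa$, the estimator has the same limit law as the plug-in estimator on the retained sample. In a uniformly randomized experiment, every round is retained.

*Proof sketch.* The studentized error is a martingale plus an accumulated bias. The pilot blocks supply conditionally independent copies of each score, so the weights stabilize the variance of the martingale. For the bias, we replace the block means by Gaussian elements at a cost that is polynomially small in $m$, and then apply Theorem 5.1. The full proof is in Appendix A.

### 4.1 Guarantees That Are Uniform over Distributions

A pointwise limit can conceal poor behavior near a kink, as it does for Hodges' estimator. The next result limits this. Its suprema and infima run over all $P$ and all logging policies that satisfy Assumptions 1 and 2 with the given $(\varepsilon_t)$. We write $\Phi$ for the standard normal distribution function.

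**Theorem 4.2.** *Suppose Assumption 3 holds and $\phi$ is Lipschitz and measurable. Then*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup\ \mathbb P\big(|\hat\theta_n-\theta|+\hat s_n>M\nu_n^{-1/2}\big)=0.$$

*If $\phi$ is also convex, then for every $z\in\mathbb R$,*

$$\liminf_{n\to\infty}\ \inf\ \mathbb P\big(\theta\ge\hat\theta_n-z\hat s_n\big)\ge\Phi(z).$$

## 5 A Dimension-Free Bound on the Bias

Let $\gamma$ be the law of $G$, let $G'$ be an independent copy of $G$, and let $r\sim\mathrm{Unif}[2,3]$. For a Lipschitz map $f$ and a scale $\tau>0$, define

$$f_\tau(h)=\frac{f(V+\tau h)-f(V)}{\tau},\qquad \omega_f(\tau)=\sup_{1\le c\le3}\|f_{c\tau}-f_\tau\|_{L^2(\gamma)}.$$

The modulus $\omega_f$ measures how far $f$ is from a cone at scale $\tau$. In the Gaussian limit, the conditional bias of the $j$th normalized score, given a normalized past error $h$, is

$$\beta_{\tau,\lambda}(h)=\mathbb E\Big[(f_{\lambda\tau}-f_\tau)\big(h+\sqrt{r^2-1}\,G'\big)\Big],$$

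with $\tau=(mj)^{-1/2}$ and $\lambda=\sqrt j/(\sqrt j+1)$.

This quantity is small for two separate reasons: $f$ is nearly a cone, and $\lambda$ is nearly one. Neither reason alone controls the accumulated bias. We need a bound by the product of the two.

**Theorem 5.1.** *For every Lipschitz $f$, every $\tau>0$ and every $\lambda\in[1/2,1]$,*

$$\|\beta_{\tau,\lambda}\|_{L^2(\gamma)}\le45\,(1-\lambda)\,\omega_f(\tau).$$

*Proof sketch.* Averaging over $G'$ applies an Ornstein–Uhlenbeck operator. Because $r$ has a density, a change of variables moves $\lambda$ from the scale of $f$ to the parameter of that operator. In the relevant range, the operator is Lipschitz in its parameter, with a constant that does not depend on the dimension. The full proof is in Appendix B.

The proof needs the added noise to have the same covariance as the estimation error. This is why Algorithm 1 builds the noise from half-block differences.

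## 6 Application: Guaranteeing an Improvement to Every Group

Let $\mathcal X_1,\dots,\mathcal X_S$ be groups of covariate values. The gain from $\pi$ that accrues to group $s$ is $\theta_s(\pi)=V(\mathbf 1_{\mathcal X_s}g_\pi)$. There are two natural versions of the best improvement that can be guaranteed to all groups:

$$\theta^{\mathrm{det}}=\sup_{\pi\in\Pi}\min_s\theta_s(\pi),\qquad\theta^{\mathrm{lot}}=\sup_{\varrho}\min_s\sum_\pi\varrho(\pi)\theta_s(\pi).$$

Here $\varrho$ ranges over finitely supported lotteries on $\Pi$. Both equal the VPI when there is a single group containing everyone. Both are 1-Lipschitz in $V$, so their plug-in estimators converge uniformly at rate $\nu_n^{-1/2}$.

**Corollary 6.1.** *Let $\Pi$ be countable with finite Natarajan dimension, and suppose Assumptions 1 and 2 hold. The conclusions of Theorem 4.1 hold under every $P$ for each of the following:*

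- *the VPI;*
- *the value of personalization $\sup_\pi\mathbb EY(\pi(X))-\max_a\mathbb EY(a)$ of Li and Brunskill (2026);*
- *the maximin improvement $\theta^{\mathrm{lot}}$.*

The deterministic version behaves differently. Take two treatments, the all-control baseline, and covariates $X=(\text{group},U)\in\{1,2\}\times[0,1]$. Let $\Pi$ consist of the group-blind thresholds $\pi_u=\mathbf 1\{U\le u\}$. Given any $(\varepsilon_t)$ as in Assumption 2, use the logging policy $p_t(1\mid x)=\varepsilon_t/2$.

**Theorem 6.2.** *In this setting there are no statistics $T_n$ and $s_n>0$, randomized or not, such that under every $P$,*

$$\frac{T_n-\theta^{\mathrm{det}}}{s_n}\Rightarrow\mathcal N(0,1)\qquad\text{and}\qquad s_n=O_{\mathbb P}(\nu_n^{-1/2}).$$

*This remains true if $P$ is known to lie in a certain one-parameter family with Bernoulli outcomes whose conditional means lie in $[1/4,3/4]$.*

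*Proof sketch.* Up to an affine rescaling, every 1-Lipschitz function of a scalar parameter arises as $\theta^{\mathrm{det}}$. We choose one that has kinks at all small scales in every portion of a Cantor set. By the Baire category theorem, pointwise normality is nearly uniform on some portion. That is impossible across a kink. The full proof is in Appendix D.

## 7 Conclusion

Asymptotically normal inference on the VPI does not depend on its being a maximum. Any directionally differentiable functional of the policy values admits such inference, while Lipschitz functionals in general do not.

Three limitations remain. Thinning preserves the rate obtained by WBS but discards data, so their estimator may be more precise for the VPI itself. Our results are asymptotic, and we have not studied finite-sample performance or the choice of $J$. Finally, directional differentiability is sufficient but not necessary: for Lipschitz $\phi$, our proof of normality uses only $\omega_\phi(\tau)\to0$. We do not have an exact characterization.

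## Appendix A: Proofs of Theorems 4.1 and 4.2

We use three lemmas, proved in Appendix C.

**Lemma A.1.** *Given $N$, the retained observations are i.i.d. with law $Q$. The law of $N$ depends only on $(\varepsilon_t)$, and $N/\nu_n\to1$ in probability.*

**Lemma A.2.** *Suppose Assumption 4 holds and $\phi$ is directionally differentiable at $P$. There is a constant $C_0$ such that, for $L>C_0$, the map $\phi^{(L)}$ is $L$-Lipschitz and $|\phi^{(L)}(V+h)-\theta|\le C_0\|h\|$ for all $h$. Moreover, if $L_i\to\infty$, $\tau_i\to0^+$ and $h_i\to h\in\mathbb B_0$, then*

$$\{\phi^{(L_i)}(V+\tau_ih_i)-\theta\}/\tau_i\to\psi(h).$$

**Lemma A.3.** *Under Assumption 3 there is $C=C(B,\Gamma,v)$ such that, for all $Q$ and $m$, we have $\mathbb E\|\mathbb G_m\|^8+\mathbb E\|G\|^8\le C$ and*

$$|\mathbb Eu(\mathbb G_m)-\mathbb Eu(G)|\le\delta_m:=Cm^{-1/(24v)}$$

*for every measurable 1-Lipschitz $u:\mathbb B\to\mathbb R$.*

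We also use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it). The row sums of a martingale difference array converge to $\mathcal N(0,1)$ if the sum of conditional variances tends to one in probability and the sum of fourth moments tends to zero.

### Proof of Theorem 4.1

By Lemma A.1, we may condition on $N$. It then suffices to treat an i.i.d. sample of deterministic size $N\to\infty$, with $N$ in place of $\nu_n$. Note that $m=N^{1-o(1)}$ and $mJ/N\to1$.

For large $N$, Lemma A.2 shows that $f(V)=\theta$, that every $f_\tau$ is $J$-Lipschitz, and that $|f_\tau(h)|\le C_0\|h\|$. Below, $C$ depends only on $C_0,\kappa,B,\Gamma$ and $v$.

**Step 1: Decomposition.** Define

$$H_j=\sqrt{mj}\,(\hat V_j-V),\qquad E_i=\sqrt m\,(M_i-V),\qquad E_i'=\sqrt m\,R_i.$$

If $\mathbb G^{(1)}$ and $\mathbb G^{(2)}$ are the empirical processes of the two halves of block $i$, then

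$$E_i=(\mathbb G^{(1)}+\mathbb G^{(2)})/\sqrt2,\qquad E_i'=(\mathbb G^{(1)}-\mathbb G^{(2)})/\sqrt2.$$

Put $\tau_j=(mj)^{-1/2}$ and $\lambda_j=\sqrt j/(\sqrt j+1)$. Substitution shows that $\xi_j(i):=\sqrt m\{D_j(i)-\theta\}$ satisfies

$$\xi_j(i)=\mathrm{ave}_\pm\Big[f_{\lambda_j\tau_j}\big(H_j+E_i\pm\sqrt{r_i^2-2}\,E_i'\big)-f_{\tau_j}\big(H_j\pm\sqrt{r_i^2-1}\,E_i'\big)\Big].\tag{1}$$

Hence $|\xi_j(i)|\le C_0(2\|H_j\|+\|E_i\|+6\|E_i'\|)$, and Lemma A.3 gives $\mathbb E\,\xi_j(i)^8\le C$.

Let $\mathcal H_j$ be generated by the pilot blocks, the main blocks $0,\dots,j$, the variables $r_i$ of these blocks, and $\zeta_1,\dots,\zeta_j$. Then $H_j$ and $\hat v_j$ are $\mathcal H_{j-1}$-measurable. The conditional law of $\xi_j(j)$ given $\mathcal H_{j-1}$ depends only on $H_j$. Call its mean $b_j$ and its variance $v_j$. We have

$$\frac{\hat\theta_n-\theta}{\hat s_n}=\frac1{\sqrt J}\sum_{j=1}^Jd_j+\frac1{\sqrt J}\sum_{j=1}^J\frac{b_j}{\hat\sigma_j},\qquad d_j=\frac{\xi_j(j)-b_j+\zeta_j\sqrt{\hat\sigma_j^2-\hat v_j}}{\hat\sigma_j}.\tag{2}$$

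**Step 2: The martingale term.** The $d_j$ are martingale differences with $\mathbb Ed_j^4\le C$ and

$$\mathbb E(d_j^2\mid\mathcal H_{j-1})=1+(v_j-\hat v_j)/\hat\sigma_j^2.$$

Given $H_j$, the $\ell$ pilot values $\xi_j(i)$ are i.i.d. with the same law as $\xi_j(j)$. The variance of a sample variance is at most $2/\ell$ times the fourth central moment, so

$$\mathbb E(\hat v_j-v_j)^2\le C/\ell.\tag{3}$$

Since $\hat\sigma_j\ge\kappa$ and $\ell\to\infty$, the average conditional variance tends to one in $L^1$. The fourth moments of $d_j/\sqrt J$ sum to at most $C/J$. Thus the first term in (2) converges to $\mathcal N(0,1)$.

**Step 3: The bias term.** Fix $H_j$ and $r_j$. As a function of either half-block process, (1) is Lipschitz with constant at most $J(1+\sqrt7+\sqrt8)/\sqrt2\le5J$. Apply Lemma A.3 twice to replace these two processes by independent copies of $G$.

After the replacement, $E_j$ and $E_j'$ are themselves independent copies of $G$. Both $E_j\pm\sqrt{r_j^2-2}\,E_j'$ and $\pm\sqrt{r_j^2-1}\,E_j'$ then have the law of $\sqrt{r_j^2-1}\,G'$. Integrating over $r_j$ and writing $\beta_j=\beta_{\tau_j,\lambda_j}$, we obtain

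$$|b_j-\beta_j(H_j)|\le10J\delta_{m/2}.\tag{4}$$

The function $|\beta_j|$ is measurable and $2J$-Lipschitz, and $H_j$ has the law of $\mathbb G_{mj}$. Also $1-\lambda_j\le j^{-1/2}$. Lemma A.3 and Theorem 5.1 therefore give

$$\mathbb E|b_j|\le\mathbb E|\beta_j(G)|+12J\delta_{m/2}\le45\,j^{-1/2}\omega_f(\tau_j)+12J\delta_{m/2}.$$

Summing over $j$ yields

$$\frac1{\sqrt J}\sum_{j=1}^J\mathbb E|b_j|\le90\sup_{\tau\le m^{-1/2}}\omega_f(\tau)+12J^{3/2}\delta_{m/2}.\tag{5}$$

The last term vanishes because $J=m^{o(1)}$.

For the first term, take any positive sequence $\tau_N\le3m^{-1/2}$. Lemma A.2 gives $f_{\tau_N}(G)\to\psi(G)$ almost surely, with domination by $C_0\|G\|$. So the convergence also holds in $L^2$. As the sequence was arbitrary,

$$\sup_{\tau\le m^{-1/2}}\omega_f(\tau)\le2\sup_{\tau\le3m^{-1/2}}\|f_\tau-\psi\|_{L^2(\gamma)}\to0.$$

The second term in (2) thus tends to zero in $L^1$, which proves normality.

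**Step 4: The standard error.** The quantity $\sqrt{mJ}\,\hat s_n$ is the harmonic mean of the $\hat\sigma_j$. It is at most their arithmetic mean, whose expectation is at most $C$. Hence $\hat s_n=O_{\mathbb P}(N^{-1/2})$.

**Step 5: Linear derivatives.** Suppose $\psi$ is linear. Take any sequence $j=j_N\le J$ and four pilot blocks $i_1,\dots,i_4$. The process $H_j$ and the processes $E_i,E_i'$ of these blocks converge jointly to independent copies of $G$.

Apply the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) to (1), using Lemma A.2. Linearity cancels the terms involving $H_j$ and $E_i'$. The four variables $\xi_j(i_1),\dots,\xi_j(i_4)$ therefore converge jointly to independent copies of $\psi(G)$. By conditional independence,

$$\mathbb Ev_j=\tfrac12\mathbb E\{\xi_j(i_1)-\xi_j(i_2)\}^2,\qquad\mathbb Ev_j^2=\tfrac14\mathbb E\big[\{\xi_j(i_1)-\xi_j(i_2)\}^2\{\xi_j(i_3)-\xi_j(i_4)\}^2\big].$$

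The eighth moments are bounded, so these converge to $\sigma^2$ and $\sigma^4$. Hence $\max_j\mathbb E(v_j-\sigma^2)^2\to0$, and by (3) the same holds for $\hat v_j$.

The map $x\mapsto\max(x,\kappa^2)^{-1/2}$ is Lipschitz. So $J^{-1}\sum_j\hat\sigma_j^{-1}\to1/\max(\sigma,\kappa)$ in $L^1$, which proves the last claim. ∎

### Proof of Theorem 4.2

The law of $N$ does not depend on $P$ or on the logging policy. It therefore suffices to treat i.i.d. samples from an arbitrary sequence of laws $Q_N$.

For large $N$ we have $f=\phi$, and we may take $C_0$ to be its Lipschitz constant. Steps 1, 2 and 4 and inequalities (4) and (5) then hold with constants that do not depend on $Q_N$. Moreover,

$$\omega_f(\tau)\le2C_0(\mathbb E\|G\|^2)^{1/2}\le C.$$

So (2) and $\sqrt N\hat s_n$ are both tight, which proves the first claim.

If $\phi$ is convex, then $f_\tau(h)$ is nondecreasing in $\tau$, so $\beta_j\le0$. By (4), the second term in (2) is at most $10J^{3/2}\delta_{m/2}/\kappa$, which tends to zero. The first term converges to $\mathcal N(0,1)$, and the second claim follows. ∎

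## Appendix B: Proof of the Bias Bound

For $\rho\in(0,1)$ and $u\in L^2(\gamma)$, let

$$T_\rho u(h)=\mathbb Eu\big(\rho h+\sqrt{1-\rho^2}\,G'\big).$$

We use one standard fact (Bogachev, 1998, Section 2.9). For a centered Gaussian law on a separable Banach space, $L^2(\gamma)$ is the orthogonal sum of the Wiener chaoses of orders $i\ge0$, and $T_\rho$ multiplies the $i$th chaos by $\rho^i$.

In particular $\|T_\rho\|\le1$. For $r\ge2$,

$$\|T_{\lambda/r}-T_{1/r}\|\le\sup_{i\ge0}r^{-i}(1-\lambda^i)\le(1-\lambda)\sup_{i\ge0}i2^{-i}=\tfrac12(1-\lambda).\tag{6}$$

*Proof of Theorem 5.1.* The definition of $f_\tau$ gives $f_\tau(rh)=rf_{r\tau}(h)$. So for fixed $r$,

$$\mathbb Ef_\tau\big(h+\sqrt{r^2-1}\,G'\big)=r\,T_{1/r}f_{r\tau}(h),$$

and likewise with $\lambda\tau$ in place of $\tau$.

Put $e_r=f_{r\tau}-f_\tau$, so that $\|e_r\|_{L^2(\gamma)}\le\omega_f(\tau)$ for $1\le r\le3$. A change of variables gives

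$$\beta_{\tau,\lambda}=\int_2^3r\,T_{1/r}(e_{\lambda r}-e_r)\,dr=\lambda^{-2}\int_{2\lambda}^{3\lambda}r\,T_{\lambda/r}e_r\,dr-\int_2^3r\,T_{1/r}e_r\,dr.$$

Since $\lambda\ge1/2$, both ranges of integration lie in $[1,3]$, and $\lambda^{-2}-1\le6(1-\lambda)$. We apply Minkowski's inequality on three sets.

- The intersection of the two ranges lies in $[2,3]$. There, (6) gives $r\|\lambda^{-2}T_{\lambda/r}-T_{1/r}\|\le3(6+\tfrac12)(1-\lambda)$. This set contributes at most $20(1-\lambda)\omega_f(\tau)$.
- The rest of the first range lies in $[2\lambda,2]$, where $\lambda^{-2}r\le8$. It contributes at most $16(1-\lambda)\omega_f(\tau)$.
- The rest of the second range lies in $[3\lambda,3]$. It contributes at most $9(1-\lambda)\omega_f(\tau)$.

The three bounds add up to $45(1-\lambda)\omega_f(\tau)$. ∎

## Appendix C: Proofs of the Supporting Lemmas

*Proof of Lemma A.1.* Let $I_t$ indicate that round $t$ is kept. Condition on $\mathcal F_{t-1}$ and the earlier thinning decisions. For bounded measurable $u$, the conditional expectation of $I_tu(Z_t)$ is

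$$\mathbb E_{W\sim P}\sum_ap_t(a\mid X)\frac{\varepsilon_t}{Kp_t(a\mid X)}u(X,a,Y(a))=\varepsilon_t\,\mathbb E_Qu.$$

This does not depend on the past. So the thinned rounds are independent, $I_t\sim\mathrm{Bern}(\varepsilon_t)$, and $Z_t\sim Q$ given $I_t=1$. Finally, $\mathbb EN=\nu_n$ and $\operatorname{Var}N\le\nu_n$, so Chebyshev's inequality applies. ∎

*Proof of Lemma A.2.* We first show that $|\phi(V+z)-\theta|/\|z\|$ is bounded near $z=0$. If not, there are $z_i$ with $0<\|z_i\|\le i^{-2}$ at which this ratio exceeds $i^2$. Take $\tau_i=i\|z_i\|\to0$ and $h_i=z_i/\tau_i\to0$. The difference quotients in Definition 3.1 then exceed $i$ in absolute value, a contradiction.

Combined with linear growth, this gives $|\phi(V+z)-\theta|\le C_0\|z\|$ for all $z$. For $L>C_0$ it follows that

$$\phi(V+z)+L\|h-z\|\ge\theta-C_0\|h\|+(L-C_0)\|h-z\|.\tag{7}$$

Together with $\phi^{(L)}\le\phi$, this gives $|\phi^{(L)}(V+h)-\theta|\le C_0\|h\|$. The envelope is a finite-valued infimum of $L$-Lipschitz functions, so it is $L$-Lipschitz.

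For the last claim, choose $z_i$ with

$$\phi(V+\tau_iz_i)+L_i\tau_i\|h_i-z_i\|\le\phi^{(L_i)}(V+\tau_ih_i)+\tau_i/i.$$

By (7), $(L_i-C_0)\|h_i-z_i\|\le2C_0\|h_i\|+1$, so $z_i\to h$. Moreover,

$$\phi(V+\tau_iz_i)-\tau_i/i\le\phi^{(L_i)}(V+\tau_ih_i)\le\phi(V+\tau_ih_i).$$

Subtract $\theta$ and divide by $\tau_i$. Both outer terms tend to $\psi(h)$. ∎

*Proof of Lemma A.3.* Polynomial rates of this kind are known (Berthet and Mason, 2006). We include a proof to make the uniformity in $Q$ explicit. Rescale so that $B=1$.

Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds each moment of $\|\mathbb G_m\|$ in terms of the uniform entropy integral and the envelope. This gives $\mathbb E\|\mathbb G_m\|^8\le C$. The bound passes to $G$ by weak convergence.

Take a $\delta$-net of $\mathcal G$ in $L^2(Q)$ with $d\le(\Gamma/\delta)^v$ elements. Let $g^\delta$ be a net point within $\delta$ of $g$. For $h\in\mathbb B$, put $h^\delta(g)=h(g^\delta)$.

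The class $\{g-g^\delta\}$ is of VC type, has envelope 2, and has $L^2(Q)$ radius at most $\delta$. For such a class, Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) gives

$$\mathbb E\|\mathbb G_m-\mathbb G_m^\delta\|\le C\delta\sqrt{\log(2\Gamma/\delta)}+Cm^{-1/2}\log(2\Gamma/\delta).\tag{8}$$

Letting $m\to\infty$ with $\delta$ fixed shows that the first term also bounds $\mathbb E\|G-G^\delta\|$.

Next, $u(h^\delta)$ is a 1-Lipschitz function, for the Euclidean norm, of the $d$ net coordinates of $h$. Convolve this function with $\mathcal N(0,\eta^2I_d)$. That changes it by at most $\eta\sqrt d$. By Gaussian integration by parts, the third derivative of the convolution in any direction $y$ is at most $2|y|^3/\eta^2$.

Now use Lindeberg's method, replacing the $m$ summands of $\mathbb G_m$ one at a time by Gaussian vectors with the same mean and covariance. The Euclidean norm of each summand, and of its replacement, has third moment at most $C(d/m)^{3/2}$. Hence

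$$|\mathbb Eu(\mathbb G_m^\delta)-\mathbb Eu(G^\delta)|\le2\eta\sqrt d+Cd^{3/2}\eta^{-2}m^{-1/2}.$$

With $\eta=\sqrt d\,m^{-1/6}$, this is at most $Cd\,m^{-1/6}$. Choose $\delta=m^{-1/(12v)}$. The last bound is then at most $Cm^{-1/12}$, and (8) is at most $Cm^{-1/(24v)}$. ∎

## Appendix D: Proofs for Section 6

### Proof of Corollary 6.1

Multiplying by a fixed indicator and taking finite unions preserve Assumption 3. All three functionals are Lipschitz. They are measurable because each supremum can be taken over a countable set.

For a Lipschitz map, existence of one-sided directional derivatives implies Definition 3.1. Convex functions have such derivatives. This covers the VPI, and also the value of personalization, which is a difference of two convex functions.

For $\theta^{\mathrm{lot}}$ we recall a classical argument (Gol'shtein, 1972). Fix $h\in\mathbb B$. Each policy gives a pair $(x,y)\in\mathbb R^S\times\mathbb R^S$, with $x_s=V(\mathbf 1_{\mathcal X_s}g_\pi)$ and $y_s=h(\mathbf 1_{\mathcal X_s}g_\pi)$. Let $\mathcal K$ be the closed convex hull of these pairs, which is compact. Let $\Lambda$ be the probability simplex in $\mathbb R^S$. Then

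$$\phi(V+\tau h)=\max_{(x,y)\in\mathcal K}\min_{\lambda\in\Lambda}\lambda\cdot(x+\tau y).$$

By the minimax theorem there is a saddle point $((x_\tau,y_\tau),\lambda_\tau)$. Let $\mathcal K^*$ and $\Lambda^*$ be the sets of optimal strategies at $\tau=0$. For $(x,y)\in\mathcal K^*$ and $\lambda\in\Lambda^*$, the saddle inequalities give

$$\lambda_\tau\cdot y\le\frac{\phi(V+\tau h)-\phi(V)}\tau\le\lambda\cdot y_\tau.$$

As $\tau\to0^+$, all limit points of $(x_\tau,y_\tau)$ lie in $\mathcal K^*$, and all limit points of $\lambda_\tau$ lie in $\Lambda^*$. So the upper limit of the quotient is at most $\max_{\mathcal K^*}\min_{\Lambda^*}\lambda\cdot y$, and its lower limit is at least $\min_{\Lambda^*}\max_{\mathcal K^*}\lambda\cdot y$. The first of these never exceeds the second, so the limit exists. ∎

### Proof of Theorem 6.2

**Step 1: Realizing a Lipschitz function.** Let $\chi:[0,1]\to\mathbb R$ be 1-Lipschitz with $\chi(0)=0$. Let $\chi'$ be a Borel version of its derivative with $|\chi'|\le1$.

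For $\mu\in[0,1]$, define $P_\mu$ as follows. The group and $U$ are independent and uniform. Given the covariates $(s,u)$, the outcomes $Y(0)$ and $Y(1)$ are independent Bernoulli variables with means $1/2$ and $1/2+c_\mu(s,u)$, where

$$8c_\mu(1,u)=\begin{cases}1+\mu,&u\le\frac12,\\ \chi'(2u-1)-1,&u>\frac12,\end{cases}\qquad 8c_\mu(2,u)=\begin{cases}1-\mu,&u\le\frac12,\\ \chi'(2u-1)+1,&u>\frac12.\end{cases}$$

All conditional means lie in $[1/4,3/4]$. The gains $\theta_s(\pi_u)=\frac12\int_0^uc_\mu(s,u')\,du'$ are nondecreasing on $u\le1/2$, so we need only consider $u=(1+x)/2$ with $x\in[0,1]$. For such $u$,

$$32\,\theta_1(\pi_u)=1+\chi(x)+(\mu-x),\qquad32\,\theta_2(\pi_u)=1+\chi(x)-(\mu-x).$$

Write $\theta(\mu)$ for the value of $\theta^{\mathrm{det}}$ under $P_\mu$. Since $\chi$ is 1-Lipschitz,

$$32\,\theta(\mu)=1+\sup_{x\in[0,1]}\{\chi(x)-|\mu-x|\}=1+\chi(\mu).$$

**Step 2: Choosing the function.** Let $\mathcal C\subset[0,1/2]$ be the Cantor set of numbers $\mu=\sum_{i\ge1}a_i5^{-i}$ with digits $a_i\in\{0,1,2\}$. On $\mathcal C$, put

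$$\chi(\mu)=\tfrac13\sum_{i\ge1}\mathbf 1\{a_i=1\}\,5^{-i}.$$

Two points whose digits first differ at position $i$ are at least $5^{-i}/2$ apart, and their values differ by at most $\frac5{12}5^{-i}$. So $\chi$ is 1-Lipschitz on $\mathcal C$. Extend it linearly across the gaps and as a constant on $[1/2,1]$.

If $\mu\in\mathcal C$ has $a_i=1$ and $\delta=5^{-i}$, then $\mu\pm\delta\in\mathcal C$ and

$$\theta(\mu+\delta)=\theta(\mu-\delta)=\theta(\mu)-\delta/96.\tag{9}$$

**Step 3: From pointwise to nearly uniform.** Suppose $(T_n,s_n)$ has the stated properties for every $\mu\in\mathcal C$. Let $\mathbb P_{\mu,n}$ be the joint law of $Z_1,\dots,Z_n$ and any auxiliary randomness. Define

$$F_n(\mu)=\mathbb E_{\mu,n}\,\Phi\Big(\frac{T_n-\theta(\mu)}{s_n}\Big),\qquad\mathcal E_{n,M}(\mu)=\big\{|T_n-\theta(\mu)|\le s_n\le M\nu_n^{-1/2}\big\}.$$

The map $\mu\mapsto\mathbb P_{\mu,n}$ is continuous in total variation, and $\theta(\cdot)$ is continuous. Hence $F_n$ is continuous by dominated convergence. By the reverse Fatou lemma, $\mu\mapsto\mathbb P_{\mu,n}(\mathcal E_{n,M}(\mu))$ is upper semicontinuous.

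Since $\Phi(1)-\Phi(-1)>1/2$, our hypothesis implies that the closed sets

$$\{\mu\in\mathcal C:\ \mathbb P_{\mu,n}(\mathcal E_{n,M}(\mu))\ge\tfrac12\text{ for all }n\ge M\},\qquad M=1,2,\dots,$$

cover $\mathcal C$. By the Baire category theorem, one of them contains a cylinder $\mathcal C_1$, that is, all points of $\mathcal C$ with some prescribed initial digits. Fix that $M$, and put $\eta=\Phi'(2)/(384M)$.

The hypothesis also gives $F_n\to1/2$ pointwise. A second application of Baire's theorem gives a cylinder $\mathcal C_2\subset\mathcal C_1$ and an integer $n_0\ge M$ with

$$|F_n(\mu)-\tfrac12|\le\eta^2/3\qquad\text{for all }\mu\in\mathcal C_2,\ n\ge n_0.\tag{10}$$

Take $i$ large, set $\delta=5^{-i}$, and choose $\mu\in\mathcal C_2$ with $a_i=1$. Then $\mu\pm\delta\in\mathcal C_2$. Let $n$ be the first index with $\nu_n\delta^2\ge\eta^2$. The increments of $\nu_n$ are at most one, so for $i$ large enough we have $n\ge n_0$ and $\nu_n\delta^2\le2\eta^2$.

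**Step 4: A mixture comparison.** Let $\bar{\mathbb P}=\frac12(\mathbb P_{\mu+\delta,n}+\mathbb P_{\mu-\delta,n})$. The rounds are independent, and the law of each is affine in $\mu$. The likelihood ratios of $\mathbb P_{\mu\pm\delta,n}$ with respect to $\mathbb P_{\mu,n}$ therefore have the form $\prod_{t\le n}(1\pm e_t)$, with independent centered $e_t$.

The variable $e_t$ vanishes unless $A_t=1$ and $U_t\le1/2$, an event of probability $\varepsilon_t/4$. On that event the outcome mean moves by $\delta/8$, and the outcome variance is at least $3/16$. Thus

$$x_t:=\mathbb E_{\mu,n}e_t^2\le\varepsilon_t\delta^2/48,\qquad x:=\sum_{t\le n}x_t\le\eta^2.$$

Odd-order terms cancel in the chi-squared divergence of $\bar{\mathbb P}$ from $\mathbb P_{\mu,n}$, which equals

$$\tfrac12\prod_{t\le n}(1+x_t)+\tfrac12\prod_{t\le n}(1-x_t)-1\le\cosh x-1\le x^2.$$

So the total variation distance between these two laws is at most $\eta^2$.

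**Step 5: The contradiction.** Write $Z=(T_n-\theta(\mu))/s_n$. By (9) and Step 4,

$$\frac{F_n(\mu+\delta)+F_n(\mu-\delta)}2=\bar{\mathbb E}\,\Phi\Big(Z+\frac\delta{96s_n}\Big)\ge\mathbb E_{\mu,n}\,\Phi\Big(Z+\frac\delta{96s_n}\Big)-\eta^2.$$

The shift $\delta/(96s_n)$ is always positive. On $\mathcal E_{n,M}(\mu)$ we have $|Z|\le1$, and the shift is at least $\eta/(96M)$, a number below one. On this event the shift raises $\Phi$ by at least $\Phi'(2)\eta/(96M)=4\eta^2$. The event has probability at least $1/2$, so

$$\frac{F_n(\mu+\delta)+F_n(\mu-\delta)}2-F_n(\mu)\ge2\eta^2-\eta^2=\eta^2.$$

By (10), the left side is at most $2\eta^2/3$. This contradiction proves the theorem. ∎
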